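# Valid *t*-ratio Inference for Over-identified IV

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $tF$ procedure of Lee, McCrary, Moreira and Porter makes the critical value of the IV $t$-ratio a function of the first-stage $F$, but it requires a single instrument. This paper removes that requirement and leaves the error covariance unrestricted. For the continuously updated GMM $t$-ratio, one function controls size for every number of instruments $k$. At the 5 percent level it is finite exactly when $F>3.84$, and it tends to 1.96. For given $k\ge2$, the best critical value for large $F$ is $1.96\,[1+(1+16.13/k)/F+o(1/F)]$, so the threshold 104.7 has no analogue. As $k$ grows, the best critical value is $1.96\,F/(F-1)$. The 2SLS $t$-ratio admits no valid adjustment that tends to 1.96.

## 1 Introduction

Take the linear instrumental variable (IV) model with outcome $Y$, one endogenous regressor $X$, and a vector $Z$ of $k$ instruments, with covariates partialled out:
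$$Y=\beta X+u,\qquad X=Z'\pi+v,\qquad E[Zu]=E[Zv]=0.\tag{1}$$
For $k=1$, Lee, McCrary, Moreira and Porter (2020, 2022; henceforth LMMP) construct a function $c(F)$ with $\Pr[t^2>c(F)]\le0.05$ for all values of the nuisance parameters. Their function is finite as soon as $F>3.84$. It returns to $1.96^2$ when the instrument is strong, and it does not depend on the form of heteroskedasticity or clustering. LMMP leave the over-identified model for later work.

This paper answers three questions about that model: 1) Can the 2SLS $t$-ratio be adjusted in the same way? 2) If not, is there a standard $t$-ratio for which those features survive? 3) How small can its critical values be?

The first answer is no. With five instruments, the nominal 5 percent robust 2SLS test can reject a true null about 43 percent of the time, however large the first-stage $F$ is.

The second answer is yes. It suffices to use the continuously updated GMM estimator (CUE) of Hansen, Heaton and Yaron (1996), with its textbook standard error. The accompanying $F$ statistic is the usual one when $k=1$ or errors are homoskedastic. A single function with all three features is then valid for every $k$ and every covariance matrix.

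For the third question, I obtain matching upper and lower bounds in three places: the value of $F$ at which critical values become finite, their behavior for large $F$, and their limit for large $k$.

Section 2 defines the statistics and reviews existing methods. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Inference for Over-identified IV: Current Practice

Let $\hat\delta$ and $\hat\pi$ be the reduced-form and first-stage coefficient estimates. As in LMMP, all probabilities refer to the normal model
$$\begin{pmatrix}\hat\delta\\ \hat\pi\end{pmatrix}\sim N\left(\begin{pmatrix}\beta\pi\\ \pi\end{pmatrix},\Sigma\right),\tag{2}$$
where $\Sigma$ is known, positive definite and otherwise arbitrary. For fixed $k$, this is the limit under the weak-instrument asymptotics of Staiger and Stock (1997) with a consistent robust variance estimator. I call $(\beta,\pi,\Sigma)$ a *design*. Write
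$$V=\operatorname{Var}(\hat\pi),\quad g(b)=\hat\delta-b\hat\pi,\quad S(b)=\operatorname{Var}(g(b)),\quad AR(b)=g(b)'S(b)^{-1}g(b).$$
The last is the robust version of the Anderson and Rubin (1949) statistic.

Let $H$ be the second-moment matrix of the instruments. The 2SLS estimator is $\tilde\beta=\hat\pi'H\hat\delta/\hat\pi'H\hat\pi$. Its robust $t$-ratio and the effective $F$ of Montiel Olea and Pflueger (2013) are
$$t_{2SLS}=\frac{(\tilde\beta-\beta)\,\hat\pi'H\hat\pi}{\sqrt{\hat\pi'HS(\tilde\beta)H\hat\pi}},\qquad F_{\rm eff}=\frac{\hat\pi'H\hat\pi}{\operatorname{tr}(HV)}.$$

Existing thresholds do not control size in (2). Those of Stock and Yogo (2005) assume homoskedasticity and tolerate some distortion. Those of Montiel Olea and Pflueger (2013) and Windmeijer (2025) concern bias. Andrews (2018) simulates large 2SLS size distortions with a very large robust $F$, defined as $\hat\pi'V^{-1}\hat\pi/k$. Windmeijer (2025) shows, however, that $F_{\rm eff}$ is small in those designs. Andrews, Stock and Sun (2019) recommend $F_{\rm eff}$, and find that the usual approximations work reasonably in their calibrations when it exceeds 10.

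The closest successors to $tF$ are the following.

- The $VtF$ procedure of Lee et al. (2023a) shortens the intervals when $k=1$.
- Yap (2023), building on Mikusheva and Sun (2022), carries $VtF$ over to the jackknife $t$-ratio as $k\to\infty$.
- Lee et al. (2023b) extend the conditional Wald test of Moreira (2003) to (2). That test is exactly similar. Its critical value depends on $\Sigma$, on the hypothesized $\beta$ and on a $k$-dimensional statistic, so confidence sets require test inversion.

To my knowledge, no rule that uses only $t$ and a first-stage statistic, and that recovers the textbook critical value, has been shown to be valid in (2) for a fixed $k\ge2$.

The statistics used here are
$$\hat\beta\in\arg\min_b AR(b),\qquad t=(\hat\beta-\beta)\sqrt{\hat\pi'\hat W\hat\pi},\qquad F=\frac{\hat\pi'\hat W\hat\pi}{k\,\lambda_{\max}(\hat WV)},\tag{3}$$
where $\hat W=S(\hat\beta)^{-1}$. For $k=1$ they are LMMP's $t$ and $F$. Under homoskedasticity, $\hat\beta$ is LIML and $F$ is the ordinary first-stage $F$. In general, $F$ is a variant of Windmeijer's (2025) generalized effective $F$, with an estimated weight matrix and $k\lambda_{\max}$ in place of the trace.

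## 3 Valid *t*-based Inference: Theoretical Results and Implications

Fix a level $\alpha\in[0.003,0.15]$ and let $z=\Phi^{-1}(1-\alpha/2)$, so that $2\le z^2\le9$. Let $q^2$ be the $1-\alpha$ quantile of $\chi^2_k$, and put $f=\sqrt{kF}$.

A function $c$ with values in $[0,\infty]$ is *valid for $k$* if $\Pr[t^2>c(F)]\le\alpha$ in every design with $k$ instruments. The associated confidence interval is $\hat\beta\pm\sqrt{c(F)}\,(\hat\pi'\hat W\hat\pi)^{-1/2}$. Throughout, $x_+=\max(x,0)$, and division by zero gives $\infty$.

### 3.1 The 2SLS *t*-ratio

**Result 1a.** *Let $k\ge2$. There is a sequence of designs along which $F_{\rm eff}$, the robust $F$, and $F$ all diverge in probability, while $t_{2SLS}^2$ converges in distribution to $\chi^2_{k-1}$. For every $k\ge2$, including $k=2$, there is also a sequence along which these statistics diverge and $\lim\Pr[t^2_{2SLS}>z^2]>\alpha$.*

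At the 5 percent level, the first sequence gives rejection rates of 43 percent for $k=5$ and 92 percent for $k=10$. The next result shows that it is within one degree of freedom of the worst case.

**Result 1b.** *In every design, $\Pr\big[|t_{2SLS}|>q\sqrt{F_{\rm eff}}/(\sqrt{F_{\rm eff}}-q)_+\big]\le\alpha$.*

### 3.2 A closed-form *tF* procedure

Define
$$\psi(f,R)=\frac{Rf\max(f+R,\,4R)}{(f^2-R^2)_+},\qquad Q(x)=q\sqrt{1+(\log x)_+}.$$
Let $\bar R=Q(f/(4q))$, $\bar\varepsilon=\Pr[\chi^2_k>Q(f/(12q))^2]$ and $\bar z=\Phi^{-1}(1-(\alpha-\bar\varepsilon)/2)$.

**Result 2.** *For every $k$, the function*
$$\sqrt{\bar c_k(F)}=\min\left\{\psi(f,\bar R),\ \frac{\bar z f}{(f-4\bar R)_+}\right\}$$
*is valid. It is finite exactly when $F>q^2/k$, and it tends to $z$ as $F\to\infty$, uniformly in $k$.*

This function requires no simulation, but it is conservative, and it approaches $z$ slowly.

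### 3.3 The best critical values

For $k\ge2$, let
$$a_k=1+\frac{11z^2-10}{2k}.$$

**Result 3a.** *There are constants $C$ and $F_0$, depending only on $\alpha$, with the following property. For each $k\ge2$ there is a valid nonincreasing function $c_k$ that is finite exactly when $F>q^2/k$ and satisfies*
$$\sqrt{c_k(F)}=z\left(1+\frac{a_k}{F}+\frac{C}{F^{5/4}}\right)\quad\text{for }F>F_0.\tag{4}$$

**Result 3b.** *Let $c$ be any nonincreasing function that is valid for $k$. Then $c(F)=\infty$ for $F<q^2/k$. If $k\ge2$, then also*
$$\liminf_{F\to\infty}F\left(\sqrt{c(F)}/z-1\right)\ge a_k.$$

In particular, when $k\ge2$ the rule "reject if $t^2>1.96^2$ and $F>\bar F$" is invalid at the 5 percent level for every finite $\bar F$.

*Table 1: The coefficient $a_k$*

| $k$ | 2 | 3 | 5 | 10 | 30 | $\infty$ |
|---|---|---|---|---|---|---|
| 5 percent | 9.06 | 6.38 | 4.23 | 2.61 | 1.54 | 1 |
| 1 percent | 16.75 | 11.50 | 7.30 | 4.15 | 2.05 | 1 |

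**Remark.** The designs that determine $a_k$ are heteroskedastic. Two instruments are equally strong, and their correlations between structural and first-stage errors approach $+1$ and $-1$. The other instruments are irrelevant and have uncorrelated errors.

**Result 3c.** *For every $\underline F>1$,*
$$\lim_{k\to\infty}\ \sup_{\beta,\pi,\Sigma}\ \Pr\left[|t|>\frac{zF}{F-1},\ F\ge\underline F\right]=\alpha .$$
*If $c^{(k)}$ is nonincreasing and valid for $k$, then $\liminf_k\sqrt{c^{(k)}(F)}\ge zF/(F-1)$ for every $F>1$.*

At $F=10$, the limiting 5 percent critical value is 2.18, against LMMP's 3.43 for one instrument. Variance inflation with many instruments is known from Bekker (1994) and Newey and Windmeijer (2009). Result 3c gives its exact worst case in (2), with no conditions on $\pi$ or on the eigenvalues of $\Sigma$.

**Result 3d.** *There is one nonincreasing function $c_*$ that is valid for every $k\ge1$. It is finite exactly when $F>z^2$, and $\sqrt{c_*(F)}=z(1+a_2/F+O(F^{-5/4}))$.*

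By Result 3b with $k=1$ and $k=2$, neither $z^2$ nor $a_2$ can be lowered. Thus the intervals based on $c_*$ are bounded on the same range of $F$ as LMMP's, whatever the number of instruments.

## 4 Derivations of Results and Discussion

Let $\Gamma(b)=\operatorname{Cov}(\hat\pi,g(b))$, and define
$$\ell(b)=S(b)^{-1}g(b),\qquad D(b)=\hat\pi-\Gamma(b)\ell(b),\qquad \omega(b)^2=\lambda_{\max}(S(b)^{-1}V).$$
As $|b|\to\infty$, $AR(b)=\hat\pi'V^{-1}\hat\pi+\gamma/b+O(b^{-2})$. Here $\gamma$ is $-2\hat\pi'V^{-1}\hat\delta$ plus a function of $\hat\pi$, so $\gamma\ne0$ almost surely. The minimum in (3) is therefore attained almost surely, and any measurable choice of minimizer will do. Since $AR'(b)=-2\ell(b)'D(b)$,
$$\ell(\hat\beta)'D(\hat\beta)=0.\tag{5}$$

Evaluating everything at the true $\beta$, set
$$R=\sqrt{AR},\qquad K=\frac{\ell'D}{\sqrt{D'S^{-1}D}},\qquad \nu=\frac{\sqrt{D'S^{-1}D}}{\omega}.$$
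The vectors $g(\beta)$ and $D(\beta)$ are jointly normal and uncorrelated. Hence, given $D(\beta)$, we have $R^2\sim\chi^2_k$ and $K\sim N(0,1)$. This conditioning and the score statistic $K$ come from Moreira (2003) and Kleibergen (2005). Combining $R$ and $K$ in a way that depends on $D$ is also the idea behind the tests of Andrews (2016).

Replacing $(\hat\delta,\hat\pi,b)$ by $(T\hat\delta,\,aT\hat\pi,\,b/a)$, with $T$ invertible and $a>0$, leaves $t,F,R,K,\nu$ unchanged. We may therefore *normalize at $b$*, meaning that $S(b)=I$ and $\lambda_{\max}(V)=1$. In algebraic statements, $b$ may depend on the data.

Under this normalization, write $g,D,\Gamma$ for the values at $b$, and let $\Omega=V-\Gamma\Gamma'\succeq0$. Then $S(b+h)=(I-h\Gamma)(I-h\Gamma)'+h^2\Omega$. The triangle inequality for standard deviations gives
$$(1-|h|)_+^2I\preceq S(b+h)\preceq(1+|h|)^2I,\qquad \frac1{1+|h|}\le\omega(b+h)\le\frac1{(1-|h|)_+}.\tag{6}$$
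Let $\ell_1,D_1$ be the values at $b+h$. Substituting $\hat\pi=D_1+(\Gamma-hV)\ell_1$ into $g-h\hat\pi=S(b+h)\ell_1$, and then into $D=\hat\pi-\Gamma g$, yields
$$g=\ell_1+h(D_1-\Gamma'\ell_1),\qquad D=D_1-h(\Gamma D_1+\Omega\ell_1).\tag{7}$$

LMMP's calculations rest on an identity linking $t$, $F$ and $AR$ when $k=1$. The following inequalities take its place. Their constants do not depend on $k$.

**Lemma 1.** *Almost surely,*

*(i) $|t|\le\psi(f,R)$;*

*(ii) $|K|\ge|t|(1-4R/f)$;*

*(iii) $\nu-5R\le f\le\nu+3R$.*

*Proof.* Normalize at $\hat\beta$. Put $h=\beta-\hat\beta$, $x=|h|$ and $r=R/f$. Then $|\hat\pi|=f$, $|t|=xf$, and $|g|\le R$ because $\hat\beta$ minimizes $AR$.

(i) Assume $f>R$. By (5), $|g'\hat\pi|=|g'\Gamma g|\le|g|^2$. By (6),
$$(1+x)^2R^2\ge|g-h\hat\pi|^2\ge x^2f^2+(1-2x)|g|^2.$$
If $x\le1/2$, this gives $x\le R/(f-R)$. If $x>1/2$, it gives $x^2f^2\le(x^2+4x)R^2$, so $x\le4R^2/(f^2-R^2)$. This proves (i). When $f>3R$ the first bound is the larger, so
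$$x\le r/(1-r)<1/2.\tag{8}$$

(ii) Assume $r<1/4$, so that $x<1/3$. By (6), $|\ell_1|\le L:=R/(1-x)<3R/2$. Since $\Gamma(\beta)S(\beta)^{-1}\Gamma(\beta)'\preceq V$, we have $|D_1-\hat\pi|\le R$, and so $|D_1|\ge f-R>3R$. Inserting (7) into $g'D=0$ gives
$$\ell_1'D_1=-h\left[|D_1|^2-\ell_1'\Gamma D_1-g'(\Gamma D_1+\Omega\ell_1)\right].$$
Let $u=\ell_1'\Omega\ell_1$. Because $\Gamma\Gamma'+\Omega\preceq I$, Cauchy–Schwarz bounds the absolute values of the last two terms in brackets, together, by
$$|D_1|\sqrt{L^2-u}+R\sqrt{|D_1|^2+u}\ \le\ |D_1|(L+R)+\frac u2\left(\frac R{|D_1|}-\frac{|D_1|}L\right)\ \le\ |D_1|(L+R).$$
The denominator of $K$ is at most $|D_1|/(1-x)$. Therefore
$$|K|\ge x(1-x)(f-2R-L)=|t|\,[1-3r-x(1-2r)]\ge|t|(1-4r),$$
where the last step uses (8).

(iii) For the upper bound, assume $f>3R$. From $|D_1|\ge f-R$, (6) and (8),
$$\nu\ge(f-R)\frac{1-x}{1+x}\ge(f-R)(1-2r)\ge f-3R.$$
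For the lower bound, assume $\nu>5R$, normalize at $\beta$ instead, and put $d=\hat\beta-\beta$. Now $|g|=R$ and $|\hat\pi|\ge\nu-R$. By (6), $AR(\hat\beta)\le R^2$ implies $|g-d\hat\pi|\le(1+|d|)R$. Hence $|d|(\nu-R)\le(2+|d|)R$, that is,
$$|d|\le 2R/(\nu-2R).\tag{9}$$
Using (6) again, $f\ge(\nu-R)\frac{1-|d|}{1+|d|}\ge(\nu-R)(1-4R/\nu)\ge\nu-5R$. ∎

### 4.1 The 2SLS *t*-ratio: Results 1a and 1b

For Result 1a, let $\xi,\eta$ be independent $N(0,I_k)$ vectors, let $e_1,\dots,e_k$ be the coordinate vectors, and fix $m\ge0$. Take $\beta=0$, $H=V=I$, and
$$\hat\pi=je_1+\xi,\qquad\hat\delta=\Theta\xi+j^{-2}\eta,\qquad\Theta=\operatorname{diag}(m/j,1,\dots,1),$$
and let $j\to\infty$.

The effective and robust $F$ both equal $|\hat\pi|^2/k$, which diverges. For $j\ge m$, the smallest eigenvalue of $S(0)=\Theta^2+j^{-4}I$ is its first diagonal entry. Hence $\nu\ge|e_1'D(0)|=j+O_p(1)$, and $F$ diverges by Lemma 1(iii).

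Let $U=\sum_{i\ge2}\xi_i^2$. Then $\hat\pi'\hat\delta\to m\xi_1+U$ and $\tilde\beta=O_p(j^{-2})$. Also
$$\hat\pi'S(\tilde\beta)\hat\pi=|(\Theta-\tilde\beta I)\hat\pi|^2+j^{-4}|\hat\pi|^2\to m^2+U.$$
Thus $t_{2SLS}\to(m\xi_1+U)/\sqrt{m^2+U}$. Taking $m=0$ proves the first claim. For $m>0$, the limiting rejection probability is
$$E\sum_\pm\Phi\left(-z\sqrt{1+U/m^2}\pm U/m\right)=\alpha+\frac{z\varphi(z)\,(EU^2-EU)}{m^2}+O(m^{-3}),$$
where $\varphi$ is the standard normal density. Since $EU^2-EU=k(k-1)>0$, this exceeds $\alpha$ for large $m$.

For Result 1b, let $a=H\hat\pi$ and $d=\tilde\beta-\beta$. Cauchy–Schwarz and the triangle inequality give
$$|d|\,a'\hat\pi=|a'g(\beta)|\le R\sqrt{a'S(\beta)a}\le R\left(\sqrt{a'S(\tilde\beta)a}+|d|\sqrt{a'Va}\right).$$
Moreover $a'Va\le\operatorname{tr}(HV)\,a'\hat\pi$. Hence $|t_{2SLS}|\le R(1+|t_{2SLS}|/\sqrt{F_{\rm eff}})$, and the test does not reject when $R\le q$. ∎

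### 4.2 The closed-form procedure: Result 2

Condition on $D(\beta)$, which fixes $\nu$. Let
$$R_\nu=Q(\nu/(9q)),\qquad\varepsilon_\nu=\Pr[\chi^2_k>R_\nu^2]\le\alpha,\qquad z_\nu=\Phi^{-1}(1-(\alpha-\varepsilon_\nu)/2).$$
The event $\{R\le R_\nu,\ |K|\le z_\nu\}$ has conditional probability at least $1-\alpha$. I show that the test accepts on it. Note that $\psi$ is nondecreasing in $R$ and nonincreasing in $f$.

If $\nu\le9q$, then $R\le q\le\bar R$. Lemma 1(iii) gives $f\le12q$, so $\bar z=\infty$, and Lemma 1(i) gives acceptance.

If $\nu>9q$, then $R_\nu\le\nu/9$, because $\sqrt{1+\log x}\le x$ for $x\ge1$. Lemma 1(iii) gives $f/12\le\nu/9\le f/4$. Hence $R_\nu\le\bar R$ and $z_\nu\le\bar z$, and Lemma 1(i) and (ii) give acceptance.

We have $\bar R=q$ for $f\le4q$, and $\bar R\le f/4$ otherwise. So $\bar c_k$ is finite exactly when $f>q$.

Finally, $q^2/k\to1$ as $k\to\infty$, so this ratio is bounded away from zero and infinity. As $F\to\infty$, we then have $\bar R/f\to0$ and, by Markov's inequality, $\bar\varepsilon\to0$, both uniformly in $k$. The second entry of the minimum tends to $z$, and the first is at least $q\ge z$. ∎

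### 4.3 Large *F*: Results 3a and 3b

From now on, normalize at $\beta$. Write $B=\Gamma(\beta)$, $D=\nu e$ with $|e|=1$, $P=I-ee'$, and $n=\nu^2/k$. Then $g\sim N(0,I)$ and $D\sim N(\pi,\Omega)$ are independent, $\hat\pi=D+Bg$, and $BB'+\Omega\preceq I$. Put
$$\rho=e'Be,\qquad p=PBe,\qquad s=PB'e.$$
The next lemma is an expansion of the kind surveyed by Rothenberg (1984). What matters here is that its remainder is uniform in $k$ and $\Sigma$.

**Lemma 2.** *For $\kappa\in[1,4]$,*
$$\Pr[|t|>\kappa\mid D]=2\Phi(-\kappa)+2\kappa\varphi(\kappa)\,\frac{A(\kappa)}{\nu^2}+O(n^{-3/2}),$$
*where the implied constant is absolute and*
$$\begin{aligned}A(\kappa)={}&\tfrac12\kappa^2(\kappa^2-4)\rho^2-\tfrac12\kappa^2e'\Omega e+2\kappa^2|p|^2+(3\kappa^2-2)\,p's\\&+(\tfrac12\kappa^2-1)|s|^2+\operatorname{tr}(P\Omega)+\tfrac12\|PBP\|_{\rm Fr}^2 .\end{aligned}$$

*Proof. Step 1: an identity.* Let $d=\hat\beta-\beta$, $\lambda=\ell(\hat\beta)/\nu$ and $\Delta=D(\hat\beta)/\nu$. Write $w=g/\nu=w_1e+y$ with $y\perp e$, so that $w_1=K/\nu$. Equations (5) and (7) read
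$$w=\lambda+d(\Delta-B'\lambda),\qquad e=\Delta-d(B\Delta+\Omega\lambda),\qquad\lambda'\Delta=0.\tag{10}$$
The last two give $e'\lambda=-d\lambda'(B\Delta+\Omega\lambda)$. Multiplying the first by $e'$ then gives $w_1=dN$. Also $t=\nu dM$, where
$$N=e'\Delta-\lambda'B(e+\Delta)-\lambda'\Omega\lambda,\qquad M^2=(e+Bw)'S(\hat\beta)^{-1}(e+Bw).$$
Consequently,
$$K=t\,N/M.\tag{11}$$

*Step 2: expanding $N/M$.* Let $r=|w|=R/\nu$ be smaller than a suitable absolute constant. All bounds in this step use only operator norms, so their constants are absolute. Write $\doteq$ for equality up to $O(r^3)$ and a term $w_1v'y$, where $v$ is a bounded vector depending only on $(e,B,\Omega)$.

By (9) and (6), $d$ and $\lambda$ are $O(r)$. Then (10) gives $\Delta=e+O(r)$, so $N=1+O(r)$ and $d=w_1+O(r^2)$. Substituting back into (10),
$$\Delta=e+w_1Be+O(r^2),\qquad e'\lambda=-w_1p'y+O(r^3),\qquad P\lambda=y-w_1^2p+w_1PB'y+O(r^3).$$
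Since $e'B^2e=\rho^2+p's$, we obtain
$$e'\Delta\doteq1+\rho d+(\rho^2+p's)w_1^2,\qquad\lambda'B(e+\Delta)\doteq2p'y-2|p|^2w_1^2.$$
Therefore
$$N\doteq1+\rho d-2p'y+(\rho^2+p's+2|p|^2)w_1^2-y'\Omega y.$$

Next let $\Upsilon=(I-dB)^{-1}(e+Bw)$. The formula for $S(\beta+d)$ gives $M^2=|\Upsilon|^2-w_1^2e'\Omega e+O(r^3)$. From $\Upsilon=e+Bw+dB\Upsilon$,
$$e'\Upsilon\doteq1+\rho(w_1+d)+s'y+2(\rho^2+p's)w_1^2,\qquad P\Upsilon=2w_1p+PBy+O(r^2).$$
As $|\Upsilon|=e'\Upsilon+\frac12|P\Upsilon|^2+O(r^3)$,
$$M\doteq1+\rho(w_1+d)+s'y+(2\rho^2+2p's+2|p|^2-\tfrac12e'\Omega e)w_1^2+\tfrac12|PBy|^2.$$
Now $N/M=1+(N-M)(1-2\rho w_1-s'y)+O(r^3)$, which gives
$$N/M\doteq1-\rho w_1-(2p+s)'y+m_1w_1^2+\Lambda(y),\tag{12}$$
where
$$m_1=\rho^2-p's+\tfrac12e'\Omega e,\qquad\Lambda(y)=(s'y)\,(2p+s)'y-y'\Omega y-\tfrac12|PBy|^2 .$$

*Step 3: the probability.* Condition also on $g_\perp=Pg$, which leaves $K\sim N(0,1)$. Put $\theta=(1+|g_\perp|)/\nu$ and $L=(2p+s)'g_\perp$. Suppose first that $\theta\le\theta_0$, a small absolute constant. There are three ranges of $K$.

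- The range $|K|>\theta_0\nu$ has probability $O(\nu^{-3})=O(\theta^3)$.
- If $8<|K|\le\theta_0\nu$, then $r\le2\theta_0$ and $0<N/M\le2$, so $|t|>\kappa$.
- If $|K|\le8$, then $r\le8\theta$, and $|t|>\kappa$ is equivalent to $|K|>\kappa N/M=\kappa+O(\theta)$.

In the last range, the outcome is in doubt only when $|K|=\kappa+O(\theta)$. There, replacing $K$ by $\pm\kappa$ in the second-order terms of (12) costs $O(\theta^3)$, and the inequality becomes linear in $|K|$. Solving it shows that, up to probability $O(\theta^3)$, the event $|t|>\kappa$ is $\{K>u_+\}\cup\{K<-u_-\}$, where
$$u_\pm=\kappa\left[1-\frac{L\pm\kappa\rho}{\nu}+\frac{(m_1+\rho^2)\kappa^2+\Lambda(g_\perp)\pm v'g_\perp}{\nu^2}\right]$$
for a bounded vector $v$. Expanding $\Phi(-u_+)+\Phi(-u_-)$ around $\kappa$, the terms in $v$ cancel. The conditional probability is
$$2\Phi(-\kappa)+2\kappa\varphi(\kappa)\left[\frac L\nu+\frac{\frac12\kappa^2(L^2+\kappa^2\rho^2)-(m_1+\rho^2)\kappa^2-\Lambda(g_\perp)}{\nu^2}\right]+O(\theta^3).$$
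This also holds when $\theta>\theta_0$, because every term is then $O(\theta^3)$.

It remains to average over $g_\perp$. We have $EL=0$, $EL^2=|2p+s|^2$, $E\theta^3=O(n^{-3/2})$, and
$$E\Lambda(g_\perp)=s'(2p+s)-\operatorname{tr}(P\Omega)-\tfrac12\|PBP\|^2_{\rm Fr}.$$
Collecting terms gives $A(\kappa)$. ∎

For $k=1$, $A(z)=\frac12z^2[\rho^2(z^2-3)-1]$. This is negative for every $\rho$ exactly when $z^2<4$. It agrees with LMMP's finding that a finite threshold exists at the 5 percent level and fails to exist at the 1 percent level.

**Maximizing $A$.** The constraint $BB'+\Omega\preceq I$ implies
$$|p|^2\le1-\rho^2,\qquad|s|^2\le1-\rho^2,\qquad\operatorname{tr}(P\Omega)+\|PBP\|_{\rm Fr}^2+|p|^2\le k-1.$$
For $2\le z^2\le9$ and $k\ge2$, it follows that
$$\begin{aligned}A(z)&\le k-1+\tfrac12z^2(z^2-4)\rho^2+(2z^2-1)|p|^2+(3z^2-2)|p||s|+(\tfrac12z^2-1)|s|^2\\&\le k-1+\tfrac12z^2(z^2-4)\rho^2+(\tfrac{11}2z^2-4)(1-\rho^2)\\&\le k-5+\tfrac{11}2z^2=ka_k.\end{aligned}$$
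For $k=1$, $A(z)\le\frac12z^2(z^2-4)_+\le a_2$ on the same range of $z$. I set $a_1:=a_2$, so that the following construction covers $k=1$ as well.

**Proof of Result 3a.** Apply Lemma 2 with $\kappa=z(1+a_k/n+n^{-5/4})$ and $n$ large. Both $A(\kappa)/k$ and its derivative in $\kappa$ are bounded, so
$$\Pr[|t|>\kappa\mid D]\le\alpha-2z\varphi(z)n^{-5/4}+O(n^{-3/2}).$$
Since $ER^6\le15k^3$, the event $R\le\nu n^{-1/4}$ fails with conditional probability at most $15n^{-3/2}$. On that event, Lemma 1(iii) gives $F\le n(1+3n^{-1/4})^2$. For $n\ge1$ we then have $1/F\ge(1-6n^{-1/4})/n$ and $F\le16n$.

Let $\kappa_k(F)$ be the right side of (4), for all $F>0$, with $C=32(1+6a_2)$. The last two inequalities give $\kappa_k(F)\ge\kappa$ on that event. So there is an $n_0$, depending only on $\alpha$, such that
$$\Pr[|t|>\kappa_k(F)\mid D]\le\alpha-z\varphi(z)n^{-5/4}\quad\text{whenever }n\ge n_0.\tag{13}$$

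Székely and Bakirov (2003) prove that a nonnegative quadratic form in centered normal variables, with mean one, exceeds any $x\ge1.54$ with probability at most $\Pr[\chi^2_1>x]$. Applied to $\chi^2_k/k$, this gives $q^2\le kz^2$. Set $F_0=(\sqrt{n_0}+3z)^2$ and
$$\sqrt{c_k(F)}=\begin{cases}\max\{\kappa_k(F),\ \psi(f,q)\},&F\le F_0,\\ \kappa_k(F),&F>F_0.\end{cases}$$
This function is nonincreasing, and it is finite exactly when $f>q$.

If $n\ge n_0$, (13) bounds the conditional rejection probability by $\alpha$. If $n<n_0$ and $R\le q$, then Lemma 1(iii) gives $F\le F_0$, and Lemma 1(i) gives acceptance. The conditional rejection probability is again at most $\alpha$. ∎

**Proof of Result 3b.** The first claim adapts the argument of Gleser and Hwang (1987) and Dufour (1997). Take $\Sigma=I$ and $\pi=0$. The law of the data does not depend on $\beta$, and $kF=|\hat\pi|^2\sim\chi^2_k$. As $\beta\to\infty$, $|t|\to\infty$ almost surely. If $c(\bar F)<\infty$ for some $\bar F<q^2/k$, the limiting rejection probability is at least $\Pr[\chi_k^2\ge k\bar F]>\alpha$.

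Suppose the second claim fails. Then there are $a\in(0,a_k)$ and a sequence $\bar F\to\infty$ with $\sqrt{c(\bar F)}\le z(1+a/\bar F)$. Choose $\eta>0$ with $a(1+\eta)<a_k$, and let $m^2=(1+\eta)k\bar F$. Take the design
$$\beta=0,\qquad S(0)=V=I,\qquad\pi=me_1,\qquad B=(1-1/m)(e_1e_2'+e_2e_1'),$$
for which $\Sigma$ is positive definite.

With probability $1-o(1/\bar F)$, both $|D-\pi|\le\sqrt m$ and $R\le\sqrt m$. Uniformly under the first inequality, $\nu/m\to1$ and $e\to e_1$. It follows that $p,s\to e_2$, that $\operatorname{tr}(P\Omega)\to k-2$, and that $\rho$, $e'\Omega e$ and $PBP$ tend to zero. Thus $A(z)\to ka_k$.

Under both inequalities, Lemma 1(iii) gives $F\ge\bar F$ for large $m$. By monotonicity of $c$ and Lemma 2,
$$\Pr[t^2>c(F)]\ge\Pr[|t|>z(1+a/\bar F)]-o(1/\bar F)=\alpha+\frac{2z\varphi(z)}{\bar F}\left(\frac{a_k}{1+\eta}-a+o(1)\right).$$
This eventually exceeds $\alpha$, a contradiction. ∎

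### 4.4 Many instruments: Results 3c and 3d

**Lemma 3.** *Fix $\underline F>1$ and $\eta>0$. Along any sequence of designs with $k\to\infty$,*
$$\Pr\left[F\ge\underline F,\ |K|<|t|(1-1/F-\eta)\right]\to0.$$

*Proof. Step 1: a uniform bound.* Let $\zeta\sim N(0,I_{2k})$. Let $\Pi(b)$, $b\in\mathbb R$, be nonrandom orthogonal projections of rank $j$ whose entries are ratios of polynomials of degree at most $4k$. I claim that
$$\sup_b\big||\Pi(b)\zeta|-\sqrt j\big|=O_p(\sqrt{\log k}).\tag{14}$$
Each entry lies in $[-1,1]$ and has at most $8k$ monotone pieces, so its total variation is at most $16k$. The curve $\Pi(\cdot)$ therefore has Frobenius length at most $64k^3$, and it has a $1/k$-net of at most $64k^4+2$ points.

At each net point, Gaussian concentration gives $\Pr\big[\,||\Pi\zeta|-\sqrt j|>1+x\,\big]\le2e^{-x^2/2}$. Take $x=4\sqrt{\log k}$ and apply a union bound. Moving off the net costs at most $|\zeta|/k=o_p(1)$. This proves (14).

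*Step 2: consistency.* Write the stacked data as $\Sigma^{1/2}(\mu+\zeta)$. Let $G_b=[I,\,-bI]\Sigma^{1/2}$ and $\Pi_b=G_b'S(b)^{-1}G_b$. Then
$$AR(b)=|\Pi_b(\mu+\zeta)|^2,\qquad\tau(b):=|\Pi_b\mu|=|b-\beta|\sqrt{\pi'S(b)^{-1}\pi}.$$
By Cramer's rule, the entries of $\Pi_b$ are polynomials of degree at most $2k$ divided by $\det S(b)$. So (14) applies to $\Pi_b$. When $\pi\ne0$, it also applies to the rank-one projection onto $\Pi_b\mu$, extended by continuity at $b=\beta$. When $\pi=0$, $\tau\equiv0$.

Expanding $AR(\hat\beta)\le AR(\beta)$ now gives
$$\tau(\hat\beta)^2\le\tau(\hat\beta)\,O_p(\sqrt{\log k})+O_p(\sqrt{k\log k}),$$
so $\tau(\hat\beta)=o_p(\sqrt k)$.

Let $R_1^2=(\hat\pi-\pi)'V^{-1}(\hat\pi-\pi)\sim\chi^2_k$. By the triangle inequality, $\tau(\hat\beta)\ge|d|\,\omega(\hat\beta)(f-R_1)$. On $\{F\ge\underline F\}$ we have $f-R_1\ge(\sqrt{\underline F}-1-o_p(1))\sqrt k$. Also $\omega(\hat\beta)\ge1/(1+|d|)$ by (6). Hence $d=o_p(1)$ on this event, to which the rest of the proof is restricted.

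*Step 3: the ratio $N/M$.* Let $\sigma^2=\nu^2+k$. By Step 2, (6) and (7),
$$|\ell(\hat\beta)-g|=o_p(\sigma),\qquad|D(\hat\beta)-D|=o_p(\sigma),$$
and both $f$ and $\nu M$ equal $|\hat\pi|(1+o_p(1))$.

Given $D$, the terms $g'BD$ and $D'Bg$ are $O_p(\nu)$. The terms $g'\Omega g$ and $|Bg|^2$ are within $O_p(\sqrt k)$ of their means. Therefore
$$\nu^2N=\nu^2-\operatorname{tr}\Omega+o_p(\sigma^2),\qquad f^2=\nu^2+\operatorname{tr}BB'+o_p(\sigma^2).\tag{15}$$
Since $f^2>k$, the second equation gives $\sigma^2=O_p(f^2)$ and $\nu\le f(1+o_p(1))$. Since $\operatorname{tr}\Omega+\operatorname{tr}BB'\le k$, we get $\nu^2N\ge f^2-k-o_p(f^2)$. Also $\nu^2M\le f^2(1+o_p(1))$. Thus $N/M\ge1-1/F-o_p(1)$, and (11) completes the proof. ∎

**Proof of Result 3c.** By Lemma 3, the upper limit of the supremum is at most $\Pr\big[|K|>z\big(1-\eta/(1-1/\underline F)\big)\big]$. This tends to $\alpha$ as $\eta\downarrow0$.

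For the lower bounds, take $\beta=0$, $\Sigma=I$ and $|\pi|^2=k(F'-1)$ with $F'>1$. Then $B=0$, $\Omega=I$, and $F=\nu^2/k\to F'$ in probability. Equations (11) and (15) give
$$t=\frac{F'}{F'-1}\,K+o_p(1).$$
Any $F'>\underline F$ therefore attains the limit $\alpha$.

Now suppose $\liminf_k\sqrt{c^{(k)}(\bar F)}<z\bar F/(\bar F-1)$ for some $\bar F>1$, and take $F'$ slightly above $\bar F$. By monotonicity, the rejection probability exceeds $\alpha$ along a subsequence, a contradiction. ∎

**Proof of Result 3d.** Let $n_*=|\pi|^2/k$, still normalizing at $\beta$.

Since $\Omega\preceq I$, Markov's inequality for the sixth moment gives $\Pr[|D-\pi|>|\pi|/2]\le960/n_*^3$. On the complement, $n_*/4\le n\le9n_*/4$. For $n_*\ge4n_0$, (13) then yields
$$\Pr[|t|>\kappa_k(F)]\le\alpha-z\varphi(z)(9n_*/4)^{-5/4}+960\,n_*^{-3}.$$
So there is an $n_1$, depending only on $\alpha$, such that this probability is at most $\alpha$ whenever $n_*\ge n_1$.

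Suppose instead that $n_*<n_1$. With probability at least $1-2\Pr[\chi^2_k>4k]$, both $R$ and $|D-\pi|$ are at most $2\sqrt k$. Lemma 1(iii) then gives $F\le F_1:=(\sqrt{n_1}+8)^2$. Lemma 3 with $\underline F=2$ and $\eta=1/8$ gives, uniformly over designs,
$$\Pr[|t|>4z,\ F>z^2]\le\Pr[|K|>3z/2]+o(1).$$
Hence there is a $k_0\ge2$ such that, for $k>k_0$ and $n_*<n_1$,
$$\Pr[F>F_1]+\Pr[|t|>4z,\ F>z^2]\le\alpha.\tag{16}$$

Define
$$c_*(F)=\max\left\{c_1(F),\dots,c_{k_0}(F),\ 16z^2\,\mathbf 1[F\le F_1]\right\}.$$
This function is nonincreasing. It is infinite for $F\le z^2$ because $c_1$ is, and it is finite for $F>z^2$ because $q^2\le kz^2$. For large $F$ it equals $\kappa_2(F)^2$. Validity follows in three cases:

- If $k\le k_0$, use $c_*\ge c_k$.
- If $k>k_0$ and $n_*\ge n_1$, use $\sqrt{c_*}\ge\kappa_2\ge\kappa_k$.
- If $k>k_0$ and $n_*<n_1$, use (16). ∎

## 5 Conclusion and Extensions

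Inference from a $t$-ratio and a first-stage $F$ extends to any number of instruments and any error covariance, once 2SLS is replaced by the CUE. Intervals are bounded whenever $F>3.84$, and they approach the textbook interval as $F$ grows. Exact equality with 1.96 beyond a finite threshold is necessarily lost, and the leading term of the loss is $1.96\,a_k/F$.

Several limitations remain. For $k=1$, the functions here do not lower LMMP's critical values, and I claim no power advantage over conditional tests, which use more of the data. The function in Result 2 is fully explicit, but the constants $F_0$, $F_1$ and $k_0$ behind Results 3a and 3d have not been evaluated. Table 1 therefore gives sharp leading coefficients and not certified critical values. The best function at moderate $F$ and small $k$ remains to be found. Finally, $\Sigma$ is treated as known. When $k$ grows with the sample size, the error from estimating it needs a separate analysis.

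## References

Anderson, T. W., and H. Rubin. 1949. "Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations." *Annals of Mathematical Statistics* 20: 46–63.

Andrews, I. 2016. "Conditional Linear Combination Tests for Weakly Identified Models." *Econometrica* 84: 2155–2182.

Andrews, I. 2018. "Valid Two-Step Identification-Robust Confidence Sets for GMM." *Review of Economics and Statistics* 100: 337–348.

Andrews, I., J. H. Stock, and L. Sun. 2019. "Weak Instruments in Instrumental Variables Regression: Theory and Practice." *Annual Review of Economics* 11: 727–753.

Bekker, P. A. 1994. "Alternative Approximations to the Distributions of Instrumental Variable Estimators." *Econometrica* 62: 657–681.

Dufour, J.-M. 1997. "Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models." *Econometrica* 65: 1365–1387.

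Gleser, L. J., and J. T. Hwang. 1987. "The Nonexistence of 100(1−α)% Confidence Sets of Finite Expected Diameter in Errors-in-Variables and Related Models." *Annals of Statistics* 15: 1351–1362.

Hansen, L. P., J. Heaton, and A. Yaron. 1996. "Finite-Sample Properties of Some Alternative GMM Estimators." *Journal of Business & Economic Statistics* 14: 262–280.

Kleibergen, F. 2005. "Testing Parameters in GMM without Assuming That They Are Identified." *Econometrica* 73: 1103–1123.

Lee, D. S., J. McCrary, M. J. Moreira, and J. Porter. 2020. "Valid *t*-ratio Inference for IV." arXiv:2010.05058. Revised version, 2022, *American Economic Review* 112: 3260–3290.

Lee, D. S., J. McCrary, M. J. Moreira, J. Porter, and L. Yap. 2023a. "What to Do When You Can't Use '1.96' Confidence Intervals for IV." NBER Working Paper 31893.

Lee, D. S., J. McCrary, M. J. Moreira, J. Porter, and L. Yap. 2023b. "Robust Conditional Wald Inference for Over-Identified IV." arXiv:2311.15952.

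Mikusheva, A., and L. Sun. 2022. "Inference with Many Weak Instruments." *Review of Economic Studies* 89: 2663–2686.

Montiel Olea, J. L., and C. Pflueger. 2013. "A Robust Test for Weak Instruments." *Journal of Business & Economic Statistics* 31: 358–369.

Moreira, M. J. 2003. "A Conditional Likelihood Ratio Test for Structural Models." *Econometrica* 71: 1027–1048.

Newey, W. K., and F. Windmeijer. 2009. "Generalized Method of Moments with Many Weak Moment Conditions." *Econometrica* 77: 687–719.

Rothenberg, T. J. 1984. "Approximating the Distributions of Econometric Estimators and Test Statistics." In *Handbook of Econometrics*, Vol. 2, 881–935. North-Holland.

Staiger, D., and J. H. Stock. 1997. "Instrumental Variables Regression with Weak Instruments." *Econometrica* 65: 557–586.

Stock, J. H., and M. Yogo. 2005. "Testing for Weak Instruments in Linear IV Regression." In *Identification and Inference for Econometric Models*, 80–108. Cambridge University Press.

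Székely, G. J., and N. K. Bakirov. 2003. "Extremal Probabilities for Gaussian Quadratic Forms." *Probability Theory and Related Fields* 126: 184–202.

Windmeijer, F. 2025. "The Robust F-Statistic as a Test for Weak Instruments." *Journal of Econometrics* 247: 105951.

Yap, L. 2023. "Valid Wald Inference with Many Weak Instruments." arXiv:2311.15932.
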